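# Mixing versus Voting: A Sharp Width–Bandwidth Threshold for Distributed Perceptron Training on Worst-Case Shards

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative parameter mixing trains a perceptron on a cluster and returns one weight vector, possibly after many rounds of communication. We ask what is gained by returning $K$ weight vectors instead. The data are separable with radius $R$ and margin $\gamma$, and are split arbitrarily into shards of at most $m$ examples. We find a threshold at messages of $m^{1/\lceil K/2\rceil}$ bits for three or more shards, and at $m^{1/\max(1,K-1)}$ bits for two. Above it, a vote among $K$ structured perceptrons fits the training set with high probability after at most $2K$ rounds. Below it, every protocol needs $\Omega((R/\gamma)^{2/3})$ rounds in the worst case. The lower bound holds even for binary labels, and even if the output may be an arbitrary function of $K$ linear scores rounded to $Q$ levels. The two sides of the threshold agree up to factors polynomial in $K$, $Q$, $R/\gamma$, the length of an example and the logarithm of the training set size.

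## 1 Introduction

When a training set is spread over a cluster, a central cost of learning is the number of times the machines must synchronize. McDonald, Hall and Mann (2010) studied this problem for the structured perceptron (Collins, 2002). They showed that averaging locally trained weight vectors once may fail to separate separable data. Averaging after every epoch succeeds, within $R^2/\gamma^2$ epochs for suitable mixture coefficients. They also suggested that mixing owes part of its accuracy to an effect like that of an ensemble.

Mixing differs from an ensemble in that it collapses the local models into one vector. This matters in structured prediction, where every additional vector means another call to the decoder at test time. Ensembles built by boosting make the opposite choice: they are more expensive to evaluate, but can be trained in few rounds (Balcan et al., 2012; Daumé III et al., 2012). How large must a model be before it can be trained in few rounds? Could a better way of combining vectors, such as a neural network, do with fewer of them than a vote?

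In this paper we answer both questions for separable data and worst-case sharding. Say that a model has *width* $K$ if it sees its input only through $K$ linear scores of finite precision. For $S$ shards, define

$$\kappa=\begin{cases}\max(1,K-1)&\text{if }S=2,\\ \lceil K/2\rceil&\text{if }S\ge 3.\end{cases}$$

Up to the polynomial factors listed in the abstract, we show that:

1. With messages longer than $m^{1/\kappa}$, a vote among at most $K$ perceptrons fits the data in at most $2K$ rounds, with high probability (Theorem 4).
2. With messages shorter than $m^{1/\kappa}$, fitting the data with *any* model of width $K$ takes $\Omega((R/\gamma)^{2/3})$ rounds in the worst case (Theorem 2a).
3. With messages shorter than $m^{1/K}$, the same lower bound holds for models of any width that evaluate only $K$ adaptively chosen, finite-precision scores per input (Theorem 2b).

The lower bounds are the main contribution. They allow randomization, arbitrary message contents and unlimited local computation. One weight vector is always enough to *represent* a solution, so they exhibit a benefit of overparameterization that no improvement to the training algorithm can replace. They also show that voting attains the best possible exponent at every width and for every number of shards.

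## 2 Related Work

Parameter mixing was analyzed for maximum entropy models by Mann et al. (2009) and for the perceptron by McDonald et al. (2010). Jain et al. (2026) extend the latter analysis to stale and noisy updates. Voting among perceptrons goes back to Freund and Schapire (1999). Our upper bound adapts boosting by majority (Schapire, 1990; Freund, 1995) and the distributed boosting protocols of Balcan et al. (2012) and Daumé III et al. (2012). We add only a count of the voters and a variant for two shards.

The closest earlier work is that of Kane et al. (2019). They separate proper from improper distributed learning for a specially constructed class, and prove a trade-off between rounds and communication for improperly learning half-planes. We borrow their device of turning a learner into a test between realizable and contradictory data. Their separation does not concern linear classifiers, and their bounds do not depend on the size of the output model. We know of no earlier round lower bound for linear classification that locates the width at which training becomes fast.

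Chains of alternately owned constraints were used by Arjevani and Shamir (2015) to bound rounds under a structural assumption on the algorithm. The exponent $2/3$ is familiar from oracle models. Carmon et al. (2021) minimize a maximum of losses with $\tilde O(\epsilon^{-2/3})$ passes over a large data set. Kornowski and Shamir (2024) and Karmarkar et al. (2026) show that $\tilde\Theta((R/\gamma)^{2/3})$ matrix–vector products are necessary and sufficient to find one separating vector deterministically. These lower bounds concern a single output vector.

Our communication problem is a variant of pointer chasing (Nisan and Wigderson, 1993; Mao et al., 2024), and its analysis follows the entropy method of that literature. The players must hold overlapping parts of the path, so we prove the bound from scratch. The geometric step uses the classical arguments of Carathéodory and Radon.

## 3 Structured Perceptron

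We follow the notation of McDonald et al. (2010). A task has a feature map $\mathbf f(\mathbf x,\mathbf y)\in\mathbb R^M$, and each of its examples $(\mathbf x,\mathbf y)$ is described by $\ell$ bits. A weight vector $\mathbf w$ predicts $\mathbf y'=\arg\max_{\mathbf y'}\mathbf w\cdot\mathbf f(\mathbf x,\mathbf y')$, with ties broken by a fixed rule. On a mistake, the perceptron adds $\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')$ to $\mathbf w$.

Consider these differences over all examples of a training set $\mathcal T$ and all incorrect outputs. The set has radius $R$ if they all have norm at most $R$. It has margin $\gamma\in(0,R]$ if some unit vector $\mathbf u$ has inner product at least $\gamma$ with all of them. Write $T=|\mathcal T|$ and $D=R^2/\gamma^2$. Binary classification is the case $y=\pm1$, $\mathbf f(\mathbf x,y)=y\mathbf x/2$, where we identify an input with its feature vector.

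**Theorem 1** (Novikoff, 1962; Collins, 2002). *Starting from $\mathbf w=\mathbf 0$, the perceptron makes at most $D$ updates on any sequence of examples from a training set of radius $R$ and margin $\gamma$.*

Let $\mathcal W$ be the set of vectors reachable in this way from $\mathcal T$. Each is specified by a list of at most $D$ examples, so $|\mathcal W|\le(T+1)^D$. Running the perceptron to convergence on any subset of $\mathcal T$ returns a member of $\mathcal W$ that is correct on that subset. We use the following standard consequence.

**Lemma 1.** *Draw $b\ge(D\ln(T+1)+\ln(1/\delta))/\beta$ independent uniform examples from a nonempty set $E\subseteq\mathcal T$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ that is correct on the draws errs on at most $\beta|E|$ examples of $E$.*

*Proof.* A vector with more errors survives the draws with probability at most $\exp(-\beta b)$. Take a union bound over $\mathcal W$. □

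## 4 Distributed Training with Several Weight Vectors

An input is *admissible* if it has radius $R$ and margin $\gamma$ and is divided into $S$ nonempty shards of at most $m$ examples. The task and these parameters are public. In a *round*, every shard sends $B$ bits to a reducer, which then broadcasts $B$ bits. After $N$ rounds the reducer outputs a model. The machines share random bits, and their behavior is defined, perhaps arbitrarily, on inadmissible inputs too. A model *fits* the data if it makes no training errors.

For binary labels we consider two kinds of model. A *score* is a function $q(\mathbf w\cdot\mathbf x)$, where $\mathbf w\in\mathbb R^M$ and $q:\mathbb R\to\{1,\dots,Q\}$ is nondecreasing.

- A model of **width $K$** is an arbitrary function of $K$ scores.
- A model of **depth $K$** is a decision tree of depth at most $K$ whose nodes branch on scores.

A weighted vote among $K$ linear classifiers has width $K$ with $Q=2$. A neural network with any number of layers has width $K$ if it reads its input through $K$ linear units rounded to $Q$ values. Some limit on precision is necessary: on a finite input space, a single generic unrounded score identifies the input, so every model would have width one.

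We begin with the negative results and then give algorithms that match them.

### 4.1 Hidden Paths

Fix $k\ge3$ and put $L=10^4k^4B$ and $A=600kL$. Since $\ln A\le22kB$,

$$L\ge400k^3(B+\ln A).\tag{1}$$

A *path* is a sequence $a=(a_0,\dots,a_k)$, where $a_0=1$ and the other entries are independent and uniform in $[A]=\{1,\dots,A\}$. For $1\le i\le k$, *link* $i$ joins positions $i-1$ and $i$. We assign links to players in one of two ways.

- With **two players**, one owns the odd links and the other owns the even links.
- With **three players**, player $p$ owns the links $i\not\equiv p\pmod 3$.

The connected components of a player's links partition $\{0,\dots,k\}$ into intervals of at most three positions, which we call its *runs*. For each run $I$, the player holds a list of $L$ items from $[A]^I$. One item, at a uniformly random place that the player is not told, equals $a_I$. The others are uniformly random *decoys*. All these choices are independent given $a$.

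The players write messages of $B$ bits on a public board, in a fixed order. Each message is a function of the speaker's lists and the board so far.

**Lemma 2.** *After $n<k/2$ messages, no function of the board equals the parity of $a_k$ with probability greater than $0.6$.*

*Proof.* We compare the real board with an ideal board that is independent of $a_k$.

A *state* of player $p$ consists of its lists together with one marked place in each list. Give the set of all states the uniform measure. Let $C_p(a,t)$ be the set of states in which the marked item equals $a_I$ for every run $I\subseteq\{0,\dots,t\}$. The set $C_p(a,k)$ has measure $A^{-(k+1)}$. Given $a$, the players' states are independent and uniform on these sets.

For a board $\pi$, let $X_p(\pi)$ be the set of states consistent with the messages of $p$ in $\pi$. Membership depends on the lists and not on the marks. Then

$$\Pr[\pi\mid a]=\prod_p\frac{|X_p(\pi)\cap C_p(a,k)|}{|C_p(a,k)|},\tag{2}$$

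and given $(a,\pi)$ the state of $p$ is uniform on $X_p(\pi)\cap C_p(a,k)$.

Put $t_0=0$. If $p$ speaks at step $s$, let $t_s$ be the last position of the run of $p$ containing $t_{s-1}$. Thus $t_{s-1}\le t_s\le2s<k$. In the *ideal process*, message $s$ is computed from a fresh uniform state in

$$Y=X_p(\pi)\cap C_p(a,t_s),$$

where $\pi$ is the current board. If $Y$ is empty, the message is all zeros. The ideal board depends on $a$ only through $a_0,\dots,a_{t_n}$. As $A$ is even, it predicts the parity of $a_k$ with probability exactly $1/2$.

Call a step *thin* if $Y$ has measure less than $\theta=2^{-nB}A^{-(k+1)}/20$. If a complete board has a thin step, then one factor in (2) is less than $2^{-nB}/20$. There are $2^{nB}$ complete boards, so the real process has a thin step with probability at most $1/20$.

Now fix $\pi$ and $a_0,\dots,a_t$, where $t=t_s$, such that step $s$ is not thin. The runs of $p$ after $t$ partition $\{t+1,\dots,k\}$. Draw a uniform state from $Y$. Let $\varphi$ be its message, $F$ its lists for these later runs, and $Z\in[A]^{k-t}$ the concatenation of their marked items. The ideal message has the law of $\varphi$. The real message has the law of $\varphi$ given $Z=(a_{t+1},\dots,a_k)$.

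No value of $F$ is more than $1/\theta$ times as likely as under the uniform distribution, and $\varphi$ has $B$ bits. Measuring entropy in nats,

$$H(F\mid\varphi)\ge L(k-t)\ln A-\Delta,\qquad \Delta=\ln(1/\theta)+B\ln2\le2k(B+\ln A).$$

The marks of the later runs are uniform and independent of $(F,\varphi)$. For a vector $\mu$ of such marks, let $Z_\mu$ be the items it selects. The $L$ simultaneous cyclic shifts of $\mu$ select each item of $F$ exactly once. Subadditivity of entropy therefore gives

$$H(Z\mid\varphi)\ge\mathbb E_\mu H(Z_\mu\mid\varphi)\ge\frac{H(F\mid\varphi)}L\ge(k-t)\ln A-\frac\Delta L.$$

Let $U$ be uniform on $[A]^{k-t}$ and independent of $\varphi$. The last display bounds the Kullback–Leibler divergence of $(Z,\varphi)$ from $(U,\varphi)$ by $\Delta/L$. By Pinsker's inequality and (1), their total variation distance is at most $\sqrt{\Delta/(2L)}\le1/(20k)$. The same bound holds between $Z$ and $U$. By the triangle inequality,

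$$\mathbb E_{z\text{ uniform}}\ \mathrm{TV}\big(\mathrm{law}(\varphi\mid Z=z),\ \mathrm{law}(\varphi)\big)\le\frac1{10k},\tag{3}$$

where a law conditioned on an impossible event is defined arbitrarily.

Finally, run both processes with the same $a$, coupling their messages optimally while the boards agree. The probability that they agree on a given history is at most the probability of that history in the ideal process. In that process, $(a_{t+1},\dots,a_k)$ is uniform given $\pi$ and $a_0,\dots,a_t$. By (3), the probability that step $s$ is not thin and is the first disagreement is at most $1/(10k)$. Hence the boards differ with probability at most $1/20+n/(10k)\le1/10$. □

### 4.2 Narrow Models

We now turn a path into a training set. If $a_k$ is even, the set will almost always have a margin. If $a_k$ is odd, any $K$ scores will confuse some positive example with some negative one. Each example combines only $\kappa$ links, which keeps the shards small.

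**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $K\ge1$ and $Q,S,B\ge2$, and put $\Lambda=(KQ(R/\gamma)\log_2B)^c$. Suppose that either*

*(a) the output must have width $K$, and $m\ge(\Lambda B)^\kappa$; or*

*(b) the output must have depth $K$, and $m\ge(\Lambda B)^K$.*

*Then there is a binary task, with $\ell=O(\log m)$ and $M=O(D\log m)$, on which every protocol that fits each admissible input with probability at least $1/2$ uses*

$$N\ge\frac1{24}\left(\frac R\gamma\right)^{2/3}-2\quad\text{rounds}.$$

*Proof.* Let $k=\lfloor(R/\gamma)^{2/3}/4\rfloor$. We may assume $k\ge3$, since otherwise the bound is trivial. In case (a), put $j=\kappa$ and use $\min(S,3)$ players. In case (b), put $j=K$ and use two players. In all cases $j\le K\le2j$.

**Link vectors.** In dimension $O(k^2\log A)$ there are $A$ unit vectors whose pairwise inner products are at most $1/(16k)$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Place $k-1$ copies of such a family in mutually orthogonal subspaces, and call the vectors $\mathbf v_{i,\alpha}$ for $1\le i<k$ and $\alpha\in[A]$. Add one more orthogonal unit vector $\mathbf e$, so that $M=O(k^3\log(kB))$. At the two ends, define

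$$\mathbf v_{0,\alpha}=\begin{cases}\mathbf e&\alpha=1,\\\mathbf 0&\text{otherwise},\end{cases}\qquad\mathbf v_{k,\alpha}=\begin{cases}\mathbf e&\alpha\text{ even},\\\mathbf 0&\text{otherwise}.\end{cases}$$

An item $z$ in a player's list, together with a link $i$ inside its run, gives the player a *link vector* $\mathbf v_{i,z_i}-\mathbf v_{i-1,z_{i-1}}$. Each player has at most $kL$ link vectors, all of norm at most $\sqrt2$. For each link $i$ that it owns, these include the true vector $\mathbf d_i=\mathbf v_{i,a_i}-\mathbf v_{i-1,a_{i-1}}$. By telescoping,

$$\sum_{i=1}^k\mathbf d_i=-\mathbf e\qquad\text{if }a_k\text{ is odd}.\tag{4}$$

**Perturbations.** Set

$$\eta=\frac1{2k},\qquad r=\frac{\eta}{4\sqrt k},\qquad\omega=\frac{Q^{-2K}}3,\qquad\sigma=\frac r{2\sqrt{M+\ln(2/\omega)}}.$$

Let $\nu_{\mathbf x}$ be the Gaussian measure with mean $\mathbf x$ and covariance $\sigma^2I$. Under $\nu_{\mathbf 0}$ we have $\mathbb E\exp(\|\mathbf g\|^2/(4\sigma^2))=2^{M/2}$. Markov's inequality then shows that $\|\mathbf g\|>r$ has probability at most $\omega/2$.

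A *cell* is a set $\{\mathbf x:\mathbf w_t\cdot\mathbf x\in J_t\text{ for }t=1,\dots,K\}$, where the $J_t$ are intervals. Its *projection* $P$ is the orthogonal projection onto the span of the $\mathbf w_t$. A model of width or depth $K$ partitions $\mathbb R^M$ into at most $Q^K$ cells and is constant on each. For width $K$, all these cells have the same projection.

We use two standard facts (Haussler and Welzl, 1987; Blumer et al., 1989). First, intersections of $2K$ halfspaces in $\mathbb R^M$, and hence cells, have VC dimension $V=O(MK\log(2K))$. Second, for any probability measure and $\epsilon\le1/2$, some set of $O((V/\epsilon)\log(1/\epsilon))$ points of its support meets every such intersection of measure at least $\epsilon$.

Apply this with $\epsilon=\omega/2$ to $\nu_{\mathbf 0}$ conditioned on the ball of radius $r$, and add the negatives of the resulting points. We obtain a set $G=-G$ inside that ball, with $|G|=O(MQ^{3K})$, which meets every cell of $\nu_{\mathbf 0}$-measure at least $\omega$.

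For a cell $C$ with projection $P$, we claim that

$$\nu_{\mathbf x}(C)\ge Q^{-K}\ \text{ and }\ \|P(\mathbf x'-\mathbf x)\|\le\sigma\quad\Longrightarrow\quad(\mathbf x'+G)\cap C\ne\emptyset.\tag{5}$$

Indeed, put $\mathbf x''=\mathbf x+P(\mathbf x'-\mathbf x)$. The cell is invariant under translations in the kernel of $P$, so $\nu_{\mathbf x'}(C)=\nu_{\mathbf x''}(C)$. By Cauchy–Schwarz,

$$\nu_{\mathbf x}(C)^2\le\nu_{\mathbf x''}(C)\int\Big(\frac{d\nu_{\mathbf x}}{d\nu_{\mathbf x''}}\Big)^2d\nu_{\mathbf x''}=\nu_{\mathbf x''}(C)\exp\Big(\frac{\|\mathbf x-\mathbf x''\|^2}{\sigma^2}\Big)\le3\nu_{\mathbf x''}(C).$$

Thus the cell $C-\mathbf x'$ has $\nu_{\mathbf 0}$-measure at least $\omega$, which proves (5).

**The shards.** Let $\xi=\sigma/(2K)$. A *center* of a player is a point

$$\mathbf c=\eta\mathbf e+\lambda_1\mathbf z_1+\dots+\lambda_j\mathbf z_j,$$

where the $\mathbf z_t$ are link vectors of that player, and the $\lambda_t$ are nonnegative integer multiples of $\xi$ with sum at most one. For every center $\mathbf c$ and every $\mathbf g\in G$, the player's shard contains the examples

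$$(\mathbf c+\mathbf g,\,+1)\qquad\text{and}\qquad(-\mathbf c-\mathbf g,\,-1).$$

Each player can build its shard from its own lists. Any remaining shards hold the single public example $(\eta\mathbf e,+1)$.

A shard has at most $2|G|\,(kL(1+1/\xi))^j$ examples. Here $L=10^4k^4B$ and $|G|=O(MQ^{6j})$, while $M$ and $1/\xi$ are polynomial in $k$, $K$, $\log Q$ and $\log B$. For a large enough $c$, the shard size is therefore at most $(\Lambda B)^j\le m$. Over all inputs there are at most $kA^2$ possible link vectors, so the same count shows that an example can be named with $O(\log m)$ bits. Also $M=O(D\log m)$, and every example has norm at most $\eta+\sqrt2+r<2$.

**Even paths give separable data.** Call the lists *clean* if no decoy agrees with $a$ in any position. This fails with probability at most $3(k+1)L/A\le0.01$. Suppose that the lists are clean and $a_k$ is even, and take the unit vector

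$$\mathbf u=\frac1{\sqrt k}\Big(\mathbf e+\sum_{i=1}^{k-1}\mathbf v_{i,a_i}\Big).$$

Then $\sqrt k\,\mathbf u\cdot\mathbf v_{i,a_i}=1$ for all $0\le i\le k$, so $\mathbf u\cdot\mathbf d_i=0$. For a decoy $z$ we have $z_{i-1}\ne a_{i-1}$, which gives

$$\sqrt k\,\mathbf u\cdot(\mathbf v_{i,z_i}-\mathbf v_{i-1,z_{i-1}})\ge-\frac2{16k}=-\frac\eta4.$$

Consequently

$$\mathbf u\cdot(\mathbf c+\mathbf g)\ge\frac{\eta-\eta/4}{\sqrt k}-r=\frac1{4k^{3/2}}.$$

After scaling all examples by $R/2$, the radius is at most $R$ and the margin is at least $R/(8k^{3/2})\ge\gamma$. The input is then admissible. Scaling preserves both model classes, so we ignore it below.

**Odd paths cannot be fitted.** Suppose that $a_k$ is odd, and fix a model. Given a projection $P$, say that a player *reaches* $\mathbf x$ if

$$P\mathbf x=P\Big(\eta\mathbf e+\sum_i\lambda_i\mathbf d_i\Big)$$

for some $\lambda\ge0$ with sum at most one that is supported on at most $j$ links of that player.

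It suffices to find a point $\mathbf x$ and a cell $C$ of the model such that $\nu_{\mathbf x}(C)\ge Q^{-K}$ and, for the projection of $C$, each of $\mathbf x$ and $-\mathbf x$ is reached by some player. To see this, round the coefficients down to multiples of $\xi$. This moves each point by at most $\sqrt2j\xi\le\sigma$. It gives centers $\mathbf c,\mathbf c'$ with $\|P(\mathbf c-\mathbf x)\|\le\sigma$ and $\|P(-\mathbf c'-\mathbf x)\|\le\sigma$. By (5) and the symmetry of $G$, the cell $C$ contains both a positive and a negative example. The model errs on one of them.

We will use the following form of Carathéodory's argument. If $P$ has rank at most $K$, the support of any $\lambda\ge0$ can be shrunk to at most $K$ links without changing $\sum_i\lambda_iP\mathbf d_i$ or increasing $\sum_i\lambda_i$. Indeed, a larger support carries a nonzero dependence $\sum_i\zeta_iP\mathbf d_i=\mathbf 0$. Choose its sign so that $\sum_i\zeta_i\ge0$, which forces some $\zeta_i>0$. Subtract from $\lambda$ the largest multiple of $\zeta$ that keeps it nonnegative, and repeat.

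*Case (a).* All cells have the same projection $P$. By (4), the coefficients $\lambda_i=2\eta$ have sum one and satisfy $\sum_i\lambda_i\mathbf d_i=-2\eta\mathbf e$. Shrinking the support gives a set $W$ of at most $K$ links with

$$P\Big(2\eta\mathbf e+\sum_{i\in W}\lambda_i\mathbf d_i\Big)=\mathbf 0,\qquad\lambda\ge0,\qquad\sum_{i\in W}\lambda_i\le1.\tag{6}$$

We split $W$ into two parts $W_1,W_2$ of size at most $\kappa$, each owned entirely by some player.

- With three players, group $W$ by residue modulo 3. The two smaller groups each have size at most $K/2$. Put one in $W_1$ and the other in $W_2$. Divide the largest group between them so that neither exceeds $\lceil K/2\rceil$. Each part omits a residue, so some player owns it.
- With two players, split $W$ by parity if both parities occur. Each part then has size at most $K-1$. Otherwise one player owns all of $W$, and we split it into halves of size at most $\lceil K/2\rceil\le\max(1,K-1)$.

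Let $\mathbf x=\eta\mathbf e+\sum_{i\in W_1}\lambda_i\mathbf d_i$. The owner of $W_1$ reaches $\mathbf x$. By (6), the owner of $W_2$ reaches $-\mathbf x$. One of the at most $Q^K$ cells has $\nu_{\mathbf x}$-measure at least $Q^{-K}$, as required.

*Case (b).* Now the projection depends on the cell, so we choose the point first. By (4),

$$\mathbf x=\eta\mathbf e+2\eta\sum_{i\text{ odd}}\mathbf d_i\qquad\text{satisfies}\qquad-\mathbf x=\eta\mathbf e+2\eta\sum_{i\text{ even}}\mathbf d_i.\tag{7}$$

Choose a cell of $\nu_{\mathbf x}$-measure at least $Q^{-K}$. Using its projection, shrink each sum in (7) to at most $K=j$ links. One player then reaches $\mathbf x$ and the other reaches $-\mathbf x$.

**The reduction.** The players simulate an $N$-round protocol with at most $3N$ messages on the board. The reducer's broadcasts and output are determined by the board and the shared randomness. Each player then announces whether the output fits its shard. They declare $a_k$ even exactly when all of them say yes.

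The declaration is always right when $a_k$ is odd. It is right with probability at least $1/2$ when $a_k$ is even and the lists are clean. Its overall success probability is therefore at least $0.5+0.49/2>0.6$, and this remains true for some fixed value of the randomness. Lemma 2 gives $3N+3\ge k/2$. Hence $N\ge k/6-1$, which implies the stated bound. □

With no restriction on the model, the same construction gives a smaller bound. It is a large-margin counterpart of the half-plane bound of Kane et al. (2019).

**Theorem 3.** *Let $S,B\ge2$. There is a binary task on which every protocol that fits each admissible input with probability at least $1/2$, using any kind of model, has*

$$N\ge\frac16\min\left\{\frac{(R/\gamma)^{2/3}}4,\ \frac{\log m}{\log(10^4B(R/\gamma)^3)}\right\}-2.$$

*Proof.* Let $k$ be the integer part of the minimum, and assume again that $k\ge3$. Use two players. A player's positive examples are all points $\eta\mathbf e+2\eta\sum_i\mathbf z_i$, with one link vector $\mathbf z_i$ for each link it owns. Their negatives are its negative examples. Other shards are as before. A shard has at most $2L^{\lceil k/2\rceil}\le L^k\le m$ examples.

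For clean lists and even $a_k$, the radius and margin calculations above still apply. For odd $a_k$, the point $\mathbf x$ of (7) occurs with both labels. The same reduction gives $N\ge k/6-1$. □

### 4.3 Iterative Voting

Figure 1 gives the algorithm for any number of shards. Like iterative parameter mixing, it broadcasts one weight vector per round, and each shard decodes its data once with that vector. The vectors, however, are kept apart. Each shard groups its examples by the number of voters that have erred on them, and the next voter is trained on a sample from every group.

> IterVote$(\mathcal T_1,\dots,\mathcal T_S;\ j,b)$
> 1. for $n:1..2j-1$
> 2. &emsp; for each shard $i$ and each $h:0..j-1$ †
> 3. &emsp;&emsp; $E_{i,h}$ = the examples of $\mathcal T_i$ on which exactly $h$ of $\mathbf w_1,\dots,\mathbf w_{n-1}$ err
> 4. &emsp;&emsp; if $E_{i,h}\neq\emptyset$, send $b$ independent uniform draws from it
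> 5. &emsp; $\mathbf w_n$ = the perceptron run to convergence from $\mathbf 0$ on this round's draws
> 6. &emsp; broadcast $\mathbf w_n$ ‡
> 7. return the plurality vote of the outputs predicted by $\mathbf w_1,\dots,\mathbf w_{2j-1}$

Figure 1: Iterative voting. † The shards work in parallel. ‡ A vector is sent as the list of at most $D$ examples on which it was updated.

**Theorem 4.** *Let $K\ge1$, $S\ge2$ and $\epsilon,\delta\in(0,1]$, and put*

$$b=\Big\lceil4\epsilon^{-1/\kappa}\big(D\ln(T+1)+\ln(SK^2/\delta)\big)\Big\rceil.$$

*For every structured task there is a protocol with at most $2K$ rounds, and at most $Kb$ examples per message, that outputs a weighted vote among at most $K$ perceptrons. On every admissible input, with probability at least $1-\delta$, the vote errs on less than an $\epsilon$ fraction of each shard. In particular, it fits the data when $\epsilon=1/m$.*

*Proof.* Let $j=\kappa$ and $\beta=\epsilon^{1/j}/4$. Both protocols below sample from at most $SK^2$ sets, each determined before its sample is drawn. With probability at least $1-\delta$, the conclusion of Lemma 1 holds for all of them. Assume that it does. Note also that $b\ge D$.

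Suppose first that $S\ge3$ or $K\le2$. Then $2j-1\le K$, and we run Figure 1. Fix a shard, and let $F_{n,h}$ be the fraction of its examples on which at least $h$ of the first $n$ voters err. Then $F_{n,0}=1$, and for $1\le h\le j$,

$$F_{0,h}=0,\qquad F_{n,h}\le F_{n-1,h}+\beta F_{n-1,h-1}.$$

Induction gives $F_{n,h}\le\binom nh\beta^h$. The vote is correct whenever fewer than $j$ voters err, so its error is at most

$$\binom{2j-1}j\beta^j<(4\beta)^j=\epsilon.$$

Now let $S=2$ and $K\ge3$, so that $j=K-1$. Shard 2 trains a perceptron $\mathbf w_0$ to convergence on its own data and includes it in its first message. The shards then repeat the following two rounds for $n=1,\dots,j$. First, shard 2 sends $b$ draws from those of its examples on which all of $\mathbf w_1,\dots,\mathbf w_{n-1}$ err, if there are any. Second, shard 1 trains $\mathbf w_n$ to convergence on its whole shard together with these draws, and sends it back.

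Give $\mathbf w_0$ weight $j-1$ and each other voter weight one, for a total of $2j-1$. On every example of shard 1, the correct output receives weight at least $j$. The same holds on shard 2 unless all of $\mathbf w_1,\dots,\mathbf w_j$ err. This happens on at most a $\beta^j<\epsilon$ fraction of that shard. □

### 4.4 Analysis

Theorems 2 and 4 meet at the same exponent.

**Corollary 1.** *Fix $K\ge1$, $Q\ge2$, $S\ge2$ and $\alpha>0$. Let $m\to\infty$ with $B=\lceil m^\alpha\rceil$ and $R/\gamma=m^{o(1)}$.*

*(a) If $\alpha>1/\kappa$, then on every task with $\ell=m^{o(1)}$, a vote among at most $K$ perceptrons can be fitted to any admissible input in $2K$ rounds, with probability tending to one.*

*(b) If $\alpha<1/\kappa$, then on some binary task with $\ell,M=m^{o(1)}$, fitting each admissible input with a model of width $K$, with probability at least $1/2$, requires at least $(R/\gamma)^{2/3}/24-2$ rounds.*

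*Proof.* For (a), take $\epsilon=\delta=1/m$ in Theorem 4. The messages have $m^{1/\kappa+o(1)}$ bits. For (b), we have $\Lambda=m^{o(1)}$, so $(\Lambda B)^\kappa\le m$ for large $m$. □

For example, take three shards and $B=m^{0.4}$, which is far more than the dimension of the hard task. A majority of five perceptrons can be fitted in five rounds. Every model of width four needs $\Omega((R/\gamma)^{2/3})$ rounds in the worst case. Compressing an already perfect five-voter ensemble into a perfect model of width four is therefore just as slow, up to those five rounds. With only two shards, four voters can be fitted in six rounds.

*Error rates.* The threshold can also be read as a law for training error. Fix $K,Q,S$, and let $R/\gamma$, $\ell$ and $\log T$ be $B^{o(1)}$. Theorem 4 gives error $B^{-\kappa+o(1)}$ on every shard in $2K$ rounds. On the instances of Theorem 2, error below $(\Lambda B)^{-\kappa}=B^{-\kappa-o(1)}$ on every shard means a perfect fit. Guaranteeing any exponent better than $\kappa$ thus raises the number of rounds from $2K$ to $\Omega((R/\gamma)^{2/3})$.

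*Test-time cost.* Suppose that $B\le m$ is at least a sufficiently large fixed polynomial in $R/\gamma$, $Q$, $\ell$ and $\log T$, and let $J=\log m/\log B$. Theorem 4 with $K=\lceil4J\rceil$ fits the data with $O(J)$ voters in $O(J)$ rounds. Both quantities have the right order when $J=o((R/\gamma)^{2/3})$. Theorem 3 shows this for the rounds. Theorem 2(b) shows that any decision tree over scores trained this quickly must, in the worst case, have depth greater than $J/2$.

*Serial training.* Consider a serial learner that reads the data in a fixed, worst-case order and keeps $B$ bits of memory. Three players can simulate one epoch with three messages, by passing on the memory contents. The proof of Theorem 2(a) therefore bounds its number of epochs, with $\kappa=\lceil K/2\rceil$. Conversely, Figure 1 with reservoir sampling runs in at most $K$ epochs and stores $O(Kb)$ examples and counters. The same threshold thus holds for memory and epochs.

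*Random shards.* For $K\ge3$, the worst-case sharding in Theorem 2 is essential. Suppose that examples are assigned to shards independently and uniformly. By a union bound, with probability at least $1-\delta$, every vector in $\mathcal W$ that is correct on shard 1 makes at most $S(D\ln(T+1)+\ln(1/\delta))$ errors in total. Shard 1 can then train three voters in turn, each on its own data together with the errors of the earlier voters. Their error sets are disjoint, so their majority fits the data. Only these few errors and the voters themselves need to be sent.

## 5 Conclusions

For separable data on worst-case shards, we have located the bandwidth at which a finite-precision model of width $K$ becomes trainable in few rounds. Its exponent is $1/\lceil K/2\rceil$ for three or more shards and $1/\max(1,K-1)$ for two. Voting attains these exponents, and no other way of combining $K$ scores improves them. Parameter mixing is the case $K=1$. Its worst-case need for many rounds is therefore shared by every method that returns one vector and sends much less than a shard per round.

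Several questions remain. For models of depth $K$ and three or more shards, our bounds place the exponent only between $1/K$ and $1/\lceil K/2\rceil$. We have not optimized the polynomial $\Lambda$, so the results are asymptotic, and we have not determined the exact number of rounds below the threshold. We also leave open the case of non-separable data.
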